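# Depth Replaces the Regular Representation of the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

General universality theorems for equivariant networks with point-wise activations use the regular representation, whose features are functions on the whole group. Recent work shows that, for finite groups, deep networks with smaller hidden representations are universal up to entry-wise separation. It leaves open when this constraint disappears. We study this question for the orthogonal group $O(n)$. We prove that deep networks whose hidden features are functions of only $O(\log n)$ orthonormal vectors approximate every continuous equivariant map on spherical signals, and on tensors of any fixed order. The hidden domain then has dimension $O(n\log n)$, whereas the group has dimension $n(n-1)/2$. This is optimal up to the logarithm, and with a single hidden layer no reduction is possible. The theorem extends to every compact subgroup of $O(n)$ that is determined by its orbits on short tuples. The proof rests on a rigidity theorem: a family of polynomials on $\mathbb R^n$ is determined by its second-order expansion along the subspace that its gradients generate from $O(\log n)$ generic vectors.

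## 1 Introduction

Point-wise activations commute with a group when features are functions on a space that the group permutes. The choice of this hidden domain governs both the cost of an equivariant network and what it can approximate. Taking the group itself gives universality, at the price of the largest possible homogeneous domain. A smaller domain may force the network to confuse inputs that no symmetry relates.

Pacini et al. (2026) show that, for finite groups, such confusion is the only obstruction that survives depth. A sufficiently deep network approximates every continuous equivariant map that respects its *entry-wise separation relation*. The question behind their work is then the following: **can depth make a small hidden domain fully universal?**

For graph networks the answer is discouraging. If features are functions of $p$ nodes, then universality on $n$-node graphs requires $p=\Omega(n)$ at every depth (Cai et al., 1992; Geerts, 2020). The orthogonal counterpart of a $p$-tuple of nodes is a $p$-tuple of orthonormal vectors in $\mathbb R^n$. The case $p=1$ gives features on the sphere, and $p=n$ gives the regular representation. One might expect another linear lower bound. We show instead that logarithmic $p$ suffices, with no genericity or bandwidth assumption on the input.

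Our contributions are as follows.

- We prove that networks of depth $2n$ on tuples of $O(\log n)$ vectors are universal for $O(n)$, and for the unitary and compact symplectic groups (Theorem 1 and Corollary 1).
- We show that the dimension of the hidden domain is optimal up to a factor $O(\log n)$, and that shallow networks need the regular representation (Proposition 2).
- We prove a rigidity theorem for arbitrary families of polynomials (Theorem 2), and deduce that entry-wise separation is complete (Theorem 3).

## 2 Related Work

Convolution on homogeneous spaces of compact groups was formalized by Kondor & Trivedi (2018). For rotations, its two extremes are networks that lift to the group (Cohen et al., 2018) and networks that stay on the sphere (Esteves et al., 2018). Universality for general inputs has been proved by averaging over the group or by supplying generating invariants (Ravanbakhsh, 2020; Yarotsky, 2022).

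More economical results use the form of the input. Inner products suffice for labelled vectors (Villar et al., 2021). For point clouds in $\mathbb R^n$, one can use tuples of $n-1$ points (Delle Rose et al., 2023) or tensor representations of high degree (Dym & Maron, 2021; Hordan et al., 2026). To our knowledge, no earlier result gives universality for general signals with point-wise activations on a domain of dimension $o(n^2)$.

For permutation groups, Maron et al. (2019) observed that first-order universality requires the group to be determined by its orbits on pairs. Pál (2027) showed that this is not sufficient. Pacini et al. (2025a) characterize separation, and Pacini et al. (2025b) detect the failure of shallow universality with differential operators. We use their method in Proposition 2.

The closest mathematical work concerns algebras of polynomials that are closed under the Laplacian (Mendes & Radeschi, 2020). Such algebras need not consist of the invariants of a group, as the foliations of Radeschi (2014) show. Mendes & Radeschi (2023) use similar operations to generate invariants of several vectors for certain representations, including those of finite groups. Our use of generic vectors is modelled on individualization and refinement (Babai, 1981) and on the theory of generic stabilizers (Andreev et al., 1967). The latter starts from a group action, whereas here the symmetries have to be constructed.

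## 3 Preliminaries

### 3.1 Groups and Equivariance

Let $V=\mathbb R^n$ and let $G$ be a closed subgroup of $O(n)$. For $1\le q\le n$, the space of $q$-*frames* is
$$X_q=\{F\in\mathbb R^{n\times q}\mid F^\top F=I\}\cong O(n)/O(n-q).$$
It is a subset of $V^q$ of dimension $nq-q(q+1)/2$. The associated permutation representation is $\mathcal C(X_q)$, with the supremum norm and the action $(g\varphi)(F)=\varphi(g^{-1}F)$.

The next notion is the linear version of the closures of Wielandt (1969).

**Definition 1 (Closure).** The $q$-closure of $G$ is
$$G^{(q)}=\{\gamma\in O(n)\mid \gamma x\in Gx\text{ for all }x\in V^q\}.$$
We call $G$ *$q$-closed* if $G^{(q)}=G$.

The polynomial invariants of a compact group are finitely generated and separate orbits. Hence $G^{(q)}$ is the stabilizer in $O(n)$ of finitely many $G$-invariant polynomials on $V^q$.

**Example 1.** The group $O(n)$ is $1$-closed. The groups $U(n/2)$ and $Sp(n/4)$ are stabilizers of bilinear forms, so they are $2$-closed. On the other hand, $SO(n)^{(q)}=O(n)$ for $q<n$.

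### 3.2 Layer Spaces and Neural Spaces

Fix $a,c\ge1$. The input space is $W=\mathcal C(X_a)^c$ and the output space is $\mathcal C(X_a)$. Several output channels are handled by running networks in parallel.

**Example 2.** For $a=1$, inputs are spherical signals. They include lists of vectors and symmetric tensors of every order. A general tensor $t$ of order $a$ is encoded by the channels $F\mapsto t(F_{i_1},\dots,F_{i_a})$. Invariant targets correspond to constant output functions.

Throughout, the activation $\sigma:\mathbb R\to\mathbb R$ is continuous and non-polynomial, and it is applied point-wise.

**Definition 2 (Networks of Order $p$).** A *layer* is a continuous $G$-equivariant affine map. A network of *order* $p$ and *depth* $d$ is a composition
$$\phi^d\circ\sigma\circ\cdots\circ\sigma\circ\phi^1:W\to\mathcal C(X_a)$$
of layers and activations in which each hidden space is a finite power of $\mathcal C(X_p)$. We write $\mathcal N_p^d$ for the set of these networks, with all widths allowed.

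### 3.3 Universality Classes and Separation

The *universality class* $\mathcal U_p^d$ is the closure of $\mathcal N_p^d$ under uniform convergence on compact subsets of $W$. For a subgroup $K\le O(n)$, let $\mathcal C_K$ denote the continuous $K$-equivariant maps $W\to\mathcal C(X_a)$. The architecture is *universal* if $\mathcal U_p^d=\mathcal C_G$.

We adapt the following notion from Pacini et al. (2026).

**Definition 3 (Entry-wise Separation).** Two pairs $(h,e),(h',e')\in W\times X_a$ are *not separated* by $\mathcal N_p^d$ if $\eta(h)(e)=\eta(h')(e')$ for every $\eta\in\mathcal N_p^d$.

We use two classical results.

- **Universal approximation** (Leshno et al., 1993). Ordinary networks with one hidden layer and activation $\sigma$ are dense in $\mathcal C(\mathbb R^r)$, uniformly on compact sets.
- **The trace criterion** (see Procesi, 1976). Two tuples of real $n\times n$ matrices are simultaneously orthogonally conjugate if corresponding words in the matrices and their transposes have equal traces.

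## 4 Universality at Logarithmic Order

Our main result is the following.

**Theorem 1.** *Let $G$ be a closed subgroup of $O(n)$, and suppose that*
$$3a+4\lfloor\log_2n\rfloor+10\le p\le n. \tag{1}$$
*Then $\mathcal C_{G^{(a)}}\subseteq\mathcal U_p^d$ for every $d\ge2n$. In particular, if $G$ is $a$-closed, then*
$$\mathcal U_p^d=\mathcal C_G.$$

Neither the order nor the depth depends on the number of channels, the bandwidth of the input, the target, or the accuracy.

**Corollary 1.** *For $O(n)$, $U(n/2)$ and $Sp(n/4)$, and for fixed $a$, there is a universal architecture with point-wise activations whose hidden domain has dimension $O(n\log n)$.*

For the last two groups, inputs with $a=1$ are regarded as functions on $X_2$. As an illustration, spherical signals in $\mathbb R^{1024}$ can be processed $O(n)$-equivariantly on frames of $53$ vectors with no loss of approximation power.

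Some closure hypothesis is necessary.

**Proposition 1.** *For all $p\ge a$ and all $d$, we have $\mathcal U_p^d\subseteq\mathcal C_{G^{(2p)}}$.*

Thus, under the hypotheses of Theorem 1, the universality class of every compact $G$ lies between two classes defined purely by symmetry:
$$\mathcal C_{G^{(a)}}\subseteq\mathcal U_p^d\subseteq\mathcal C_{G^{(2p)}}.$$
For example, an $SO(n)$-equivariant network of order $p<n/2$ is automatically $O(n)$-equivariant.

The next result compares frames with all other homogeneous domains.

**Proposition 2.** *Let $G=O(n)$ and $a=1$. Allow hidden spaces that are finite sums of spaces $\mathcal C(G/H)$, with $H$ in a given family $\mathcal H$ of closed subgroups.*

1. *If these networks are universal, at any depth, then $\dim G/H\ge n-1$ for some $H\in\mathcal H$.*
2. *If $c\ge n$ and the networks with one hidden layer are universal, then $\mathcal H$ contains the trivial group.*

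So shallow networks need a hidden domain of dimension $n(n-1)/2$. For deep networks the least possible dimension lies between $n-1$ and $O(n\log n)$. Both propositions are proved in Appendix C.

## 5 Completeness of Entry-wise Separation

### 5.1 Rigidity along Generic Subspaces

Let $f=(f_\alpha)$ be a finite family of polynomials on $V^a$. Write $\nabla_if_\alpha$ for the gradient in the $i$-th vector argument.

**Definition 4 (Generated Subspace).** For $x\in V^k$, let $U_f(x)$ be the smallest subspace $U\subseteq V$ that contains $x_1,\dots,x_k$ and satisfies $\nabla_if_\alpha(U^a)\subseteq U$ for all $i$ and $\alpha$. The tuple $x$ is *generic for $f$* if $\dim U_f(x)$ is maximal among all $k$-tuples.

Every vector of $U_f(x)$ can be computed from $x$. If $U_f(x)=V$, this gives a full basis in which to read off $f$. But $U_f(x)$ can be very small: for a radial polynomial it is just the span of $x$. The next theorem says that no further information is then hidden in the orthogonal complement beyond second order.

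**Theorem 2.** *Let $k=a+4\lfloor\log_2n\rfloor+8$. Let $f$ and $f'$ be finite families of polynomials on $V^a$ with the same index set, and let $x\in V^k$ be generic for both. If $f$ and $f'$ have the same values, gradients and Hessians at every point of $U_f(x)^a$, then $f=f'$.*

The bound is independent of the number of polynomials and of their degrees. The proof is in Appendix A. Its main step shows that third derivatives vanish on $U_f(x)^\perp$. If one did not, then every four new vectors would double the total dimension of three simple modules over the algebra generated by the Hessians. This can happen at most $\log_2n$ times.

**Remark 1.** Let $R$ be the orthogonal map that is $+1$ on $U_f(x)$ and $-1$ on its complement. By Lemma 1(a), Theorem 2 applies to $f'=f\circ R$, so $R$ is a symmetry of $f$. If $U_f(x)\ne V$, then $R$ varies continuously and non-trivially with $x$. Consequently, whenever $f$ has only finitely many orthogonal symmetries, $k$ generic vectors generate all of $V$.

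### 5.2 From Separation to Universality

Networks can compute the data in Theorem 2 up to a simultaneous orthogonal change of basis. This gives the following statement, proved in Appendix B.

**Theorem 3.** *Assume (1) and let $d\ge2n-1$. If $(h,e)$ and $(h',e')$ are not separated by $\mathcal N_p^d$, then $(h',e')=(\gamma h,\gamma e)$ for some $\gamma\in G^{(a)}$.*

It remains to add a point-wise readout, as in Theorem 3 of Pacini et al. (2026).

*Proof of Theorem 1.* Let $\Phi\in\mathcal C_{G^{(a)}}$ and let $\mathcal K\subset W$ be compact. By Theorem 3, the continuous function $(h,e)\mapsto\Phi(h)(e)$ takes equal values on pairs that $\mathcal N_p^{d-1}$ does not separate. By the Stone–Weierstrass theorem, it is a uniform limit on $\mathcal K\times X_a$ of functions
$$Q\big(\eta_1(h)(e),\dots,\eta_r(h)(e)\big),$$
where $Q$ is a polynomial and $\eta_j\in\mathcal N_p^{d-1}$.

Run the $\eta_j$ in parallel, and pull their outputs back along the map $X_p\to X_a$ that keeps the first $a$ vectors. Apply point-wise a one-hidden-layer approximation of $Q$. Then return to $X_a$ by averaging over the fibres of that map. The pull-back and the inner affine map are absorbed into layer $d-1$, so the result lies in $\mathcal N_p^d$. Hence $\Phi\in\mathcal U_p^d$.

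The last assertion follows because every network is $G$-equivariant. ∎

## 6 Limitations

We do not know whether the logarithm in (1) is necessary. A bounded number of vectors may suffice for fixed $a$. We also do not know the least depth at which logarithmic order becomes universal.

The constants make this a result about high dimension. It gives a saving only once $n$ is in the thirties, and it says nothing about $O(3)$. Features are functions on a continuum, and we do not bound the width, the discretization error, or the cost of training.

## 7 Conclusions

For the orthogonal group, depth removes the need for the regular representation. Entry-wise separation is already complete on frames of logarithmically many vectors, so universality under separation constraints becomes full universality. The resulting hidden domain has nearly the least dimension possible, while a shallow network needs the whole group.

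## Appendix A: Rigidity along Generic Subspaces

### A.1 Terms and Their Algebras

Fix the family $f$, and for now let the tuple length be arbitrary. Write $U(x)=U_f(x)$ and $N(x)=U(x)^\perp$. Let $H^\alpha_{ij}(y)\in\operatorname{End}(V)$ be the derivative of $\nabla_if_\alpha$ in its $j$-th argument. Then $(H^\alpha_{ij})^\top=H^\alpha_{ji}$.

We define two kinds of expressions, each of which is a polynomial function of $x$.

- A *vector term of level $0$* is a real linear combination of the $x_i$. A vector term of level $r+1$ is a real linear combination of terms of level $r$ and of expressions $\nabla_if_\alpha(w_1,\dots,w_a)$ with all $w_j$ of level $r$.
- A *matrix term* is a non-commutative polynomial, with constant term allowed, in expressions $H^\alpha_{ij}(w_1,\dots,w_a)$ whose arguments are vector terms.

The values at $x$ of the vector terms of level $r$ form a subspace. These subspaces grow strictly with $r$ until they reach $U(x)$, so level $n$ suffices. The values at $x$ of the matrix terms form a unital algebra $E(x)$, which is closed under transposition.

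**Lemma 1.**

*(a) If $A$ is a matrix term and $w$ is a vector term, then $Aw$ is given by a vector term. Hence $E(x)$ preserves $U(x)$ and $N(x)$. Moreover, the derivative of $H^\alpha_{ij}$ at $(x_1,\dots,x_a)$, in any one argument and in the direction $w$, is given by a matrix term.*

*(b) Each of $\dim U(x)$ and $\dim E(x)$ is maximal exactly outside a proper algebraic subset. The orthogonal projection $P(x)$ onto $U(x)$ is smooth on the generic tuples.*

*(c) If $\dim E(x)$ is maximal and a matrix term satisfies $A(x)=0$, then every directional derivative of $A$ at $x$ lies in $E(x)$.*

*Proof.* (a) For polynomials of bounded degree in one variable, the derivative at $0$ is a fixed linear combination of finitely many values. Apply this to $\tau\mapsto\nabla_if_\alpha(w_1,\dots,w_j+\tau w,\dots,w_a)$, and to the same expression with $H^\alpha_{ij}$. The space $N(x)$ is preserved because $E(x)$ is closed under transposition.

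(b) Both dimensions are ranks of families of polynomial maps. Near a point of maximal rank, a fixed list of terms gives a basis.

(c) Near $x$, write $A=\sum_r\lambda_rA_r$ in such a basis, with smooth coefficients. All $\lambda_r(x)$ vanish, so $dA=\sum_r d\lambda_r\,A_r(x)$ at $x$. ∎

A *projection* will mean a symmetric idempotent. A non-zero projection in an algebra is *minimal* if no other non-zero projection of the algebra has range inside its range. Every projection in the algebra is an orthogonal sum of minimal ones.

**Lemma 2.** *Let $E\subseteq\operatorname{End}(V)$ be a unital algebra closed under transposition, and let $Q\in E$ be a minimal projection.*

*(a) If $0\ne A\in EQ$ and $Qz\ne0$, then $Az\ne0$.*

*(b) If $0\ne C\in QE$, then $CV=QV$.*

*(c) $1\le\dim EQ=\dim QE\le n$.*

*Proof.* The spectral projections of a symmetric element of $E$ lie in $E$. By minimality, every symmetric element of $QEQ$ is therefore a multiple of $Q$. So $A^\top A$ and $CC^\top$ are positive multiples of $Q$, which gives (a) and (b).

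By (a), the map $A\mapsto Az$ embeds $EQ$ in $V$. Transposition exchanges $EQ$ and $QE$. This gives (c). ∎

### A.2 Third Derivatives Vanish

From now on, $J=\lfloor\log_2n\rfloor+2$ and $k=a+4J$, as in Theorem 2.

**Lemma 3.** *Let $x\in V^k$ be generic and let $u\in U(x)^a$. Then the third derivative of every $f_\alpha$ at $u$ vanishes on triples of directions in $N(x)^a$.*

*Proof.* **Step 1: a dense set of tuples.** For $0\le j\le J$, let $x^j$ consist of the first $a+4j$ vectors of $x$, and put $E_j=E(x^j)$. Then $E_0\subseteq\dots\subseteq E_J$. Choose orthogonal decompositions $\mathcal Q_j$ of the identity into minimal projections of $E_j$, each refining the previous one. We first treat generic tuples with two further properties.

1. Each $E_j$ has maximal dimension among tuples of length $a+4j$.
2. For $j<J$, the vector $z$ that follows $x^j$ satisfies $Qz\ne0$ for all $Q\in\mathcal Q_j$.

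Such tuples are dense. Indeed, by Lemma 1(b), any open set contains a product of open sets on which genericity and property 1 hold. Choose the vectors in this product one at a time, and fix $\mathcal Q_j$ as soon as $x^j$ is chosen. Property 2 then excludes only finitely many proper subspaces.

Let $T(v_1,v_2,v_3)$ be a third derivative of some $f_\alpha$ at $(x_1,\dots,x_a)$, where each $v_i\in V$ varies one specified argument. Define the matrix $T_3(w)$ by
$$\langle v_1,T_3(w)v_2\rangle=T(v_1,v_2,w).$$
By Lemma 1(a), inserting a vector term into any slot of $T$ produces a matrix term. In particular, $T$ vanishes when two of its arguments lie in $U(x)$ and the third lies in $N(x)$.

Suppose that $T$ does not vanish on $N(x)^3$. The projections in $\mathcal Q_J$ preserve $N(x)$. So there are $m_1,m_2,m_3\in N(x)$, each in the range of a member of $\mathcal Q_J$, with
$$T(m_1,m_2,m_3)\ne0.$$
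Let $Q_i^j\in\mathcal Q_j$ be the projection whose range contains $m_i$, and set $s_i^j=\dim E_jQ_i^j$.

**Step 2: for every $j<J$,**
$$A:=Q_1^j\,T_3(m_3)\,Q_2^j\notin E_j. \tag{2}$$
We have $A\ne0$ because $\langle m_1,Am_2\rangle\ne0$. Suppose $A\in E_j$, and take $z$ from property 2. Then $Az$ and $Q_2^jz$ lie in $U(x)$, so
$$|Az|^2=T(Az,Q_2^jz,m_3)=0.$$
This contradicts Lemma 2(a).

**Step 3: whenever $j+1<J$,**
$$4s_3^j\le s_1^{j+1}+s_2^{j+1}. \tag{3}$$
Let $z_1,\dots,z_4$ be the vectors that extend $x^j$ to $x^{j+1}$. Abbreviate $Q_1=Q_1^{j+1}$ and $Q_2=Q_2^{j+1}$. For $C=(C_1,\dots,C_4)\in(Q_3^jE_j)^4$, put
$$Z=T_3\Big(\sum_{t=1}^4C_tz_t\Big)\in E_{j+1}.$$
It suffices to show that the linear map
$$C\mapsto(Q_1Z,\;ZQ_2)\in Q_1E_{j+1}\oplus E_{j+1}Q_2$$
is injective.

Suppose that $Q_1Z=ZQ_2=0$ and that some $C_t\ne0$. By Lemma 2(b), there is $\zeta\in V$ with $C_t\zeta=m_3$. Represent $C_1,\dots,C_4$ by matrix terms in the variables $x^j$, and represent $Q_1,Q_2$ by matrix terms in the variables $x^{j+1}$. By Lemma 1(a), $Q_1ZQ_2$ is then a matrix term, and it vanishes at our tuple.

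Differentiate this term by moving $z_t$ in the direction $\zeta$. Neither $T$ nor $C_1,\dots,C_4$ depends on $z_t$. The derivative is therefore
$$(dQ_1)ZQ_2+Q_1T_3(C_t\zeta)Q_2+Q_1Z(dQ_2)=Q_1T_3(m_3)Q_2.$$
By Lemma 1(c), it lies in $E_{j+1}$. This contradicts (2) at stage $j+1$, and proves (3).

**Step 4: conclusion.** Steps 2 and 3 apply equally with the three slots permuted. Adding the three versions of (3) shows that $S_j=s_1^j+s_2^j+s_3^j$ satisfies $S_{j+1}\ge2S_j$. Hence
$$S_{J-1}\ge3\cdot2^{J-1}>3n,$$
contrary to Lemma 2(c). So $T$ vanishes on $N(x)^3$.

This proves the lemma at $u=(x_1,\dots,x_a)$ for a dense set of generic tuples. By continuity of $P$, it holds at this $u$ for all generic tuples.

Now let $u\in U(x)^a$ be close to $(x_1,\dots,x_a)$. The tuple $(u,x_{a+1},\dots,x_k)$ is generic and generates a subspace of $U(x)$, so it generates all of $U(x)$. The lemma thus holds on an open subset of $U(x)^a$. Being a polynomial identity in $u$, it holds on all of $U(x)^a$. ∎

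### A.3 Recovering the Polynomials

Fix a generic $x$, and write $U=U(x)$ and $N=N(x)$. Linear maps act on tuples componentwise. Let $\mathcal D_f(x)$ be the space of linear maps $\delta:U\to N$ such that
$$\delta\,\nabla_if_\alpha(u)=\sum_{j=1}^aH^\alpha_{ij}(u)\,\delta u_j\qquad\text{for all }u\in U^a\text{ and all }i,\alpha. \tag{4}$$
We extend each $\delta$ by zero on $N$.

**Lemma 4.** *For each $v\in N^k$, there is exactly one $\delta\in\mathcal D_f(x)$ with $\delta x=v$. It equals $\dot PP$, where $\dot P$ is the derivative of $P$ at $x$ in the direction $v$.*

*Proof.* If $\delta x=0$, then (4) shows, by induction on the level, that $\delta$ kills every vector term. This proves uniqueness.

For existence, differentiate the identity $Pw=w$, which holds for every vector term $w$. This gives $\dot Pw=(I-P)\dot w$. So $\delta=\dot PP$ maps $U$ into $N$, and $\delta x=v$.

For $w=\nabla_if_\alpha(w_1,\dots,w_a)$ we have $\dot w=\sum_jH^\alpha_{ij}\dot w_j$. The matrices $H^\alpha_{ij}$ commute with $P$ by Lemma 1(a). Applying $I-P$ gives (4). ∎

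**Lemma 5.** *For all $\delta\in\mathcal D_f(x)$, all $u\in U^a$ and all $\alpha$,*
$$f_\alpha\big(e^{\delta-\delta^\top}u\big)=f_\alpha(u).$$

*Proof.* Put $v=\delta x$. We use the parallel transport of Kato (1950). For small $\tau$, solve the smooth system
$$\dot\xi=gv,\qquad\dot g=(\dot PP-P\dot P)g,\qquad\xi(0)=x,\quad g(0)=I,$$
where $P=P(\xi)$ and $\dot P=dP(\xi)[gv]$. The matrix $\dot PP-P\dot P$ is skew-symmetric, and its commutator with $P$ is $\dot P$. Hence $g$ is orthogonal and $P(\xi)=gP(x)g^{-1}$.

Set $f_\tau=f\circ g$ and $\delta_\tau=g^{-1}\dot PPg$. Then $g^{-1}\dot g=\delta_\tau-\delta_\tau^\top$. Since $gv\in N(\xi)^k$, Lemma 4 gives $\delta_\tau(g^{-1}\xi)=v$. As $g^{-1}\xi\in U^k$, we obtain
$$\frac{d}{d\tau}(g^{-1}\xi)=-\delta_\tau(g^{-1}\xi)+v=0.$$
So $\xi=gx$. It follows that $x$ is generic for $f_\tau$ and that $U_{f_\tau}(x)=U$. Moreover, $\delta_\tau$ is the unique element of $\mathcal D_{f_\tau}(x)$ with $\delta_\tau x=v$.

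For $u\in U^a$ and $m\in N^a$, expand
$$f_\tau(u+m)=\sum_{r\ge0}f_\tau^{(r)}(u,m),$$
where $f_\tau^{(r)}$ is homogeneous of degree $r$ in $m$. We have $f_\tau^{(1)}=0$ because the gradients on $U^a$ lie in $U$. We have $f_\tau^{(3)}=0$ by Lemma 3. Also,
$$\partial_\tau f_\tau(u+m)=df_\tau(u+m)\big[\delta_\tau u-\delta_\tau^\top m\big].$$
The direction $\delta_\tau u$ lowers the degree in $m$ by one, and the direction $\delta_\tau^\top m$ raises it by one. Thus $\partial_\tau f_\tau^{(0)}$ and $\partial_\tau f_\tau^{(2)}$ involve only $f_\tau^{(1)}$ and $f_\tau^{(3)}$, and so they vanish.

Equation (4) depends only on $f_\tau^{(0)}$ and $f_\tau^{(2)}$. Therefore $\mathcal D_{f_\tau}(x)$ is independent of $\tau$, and uniqueness gives $\delta_\tau=\delta$. Hence $g=e^{\tau(\delta-\delta^\top)}$. Since $f_\tau^{(0)}$ is constant,
$$f_\alpha\big(e^{\tau(\delta-\delta^\top)}u\big)=f_\alpha(u)$$
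for small $\tau$. Both sides are analytic in $\tau$, so the identity holds at $\tau=1$. ∎

*Proof of Theorem 2.* The two families have equal gradients on $U^a$. So all their vector terms agree at $x$, and $U_{f'}(x)=U$. They also have equal Hessians on $U^a$, so $\mathcal D_{f'}(x)=\mathcal D_f(x)$. By Lemma 5, $f$ and $f'$ agree on the image of
$$\mathcal D_f(x)\times U^a\to V^a,\qquad(\delta,u)\mapsto e^{\delta-\delta^\top}u.$$

Consider the differential of this map at $\delta=0$ and $u=(x_1,\dots,x_a)$. Varying $u$ gives all directions in $U^a$. By Lemma 4, varying $\delta$ gives all directions in $N^a$. The image therefore contains an open set, and the polynomials coincide. ∎

## Appendix B: Completeness of Entry-wise Separation

### B.1 Polynomials Computed by Networks

Let $\mathrm{Pol}_D$ denote the polynomials of degree at most $D$ on $V^p$. Consider networks of order $p$ and depth $d$ whose last layer takes values in $\mathrm{Pol}_D$. We call a map $h\mapsto\varphi_h\in\mathrm{Pol}_D$ *$d$-computable* if it is a limit of such networks, uniformly on compact sets.

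**Lemma 6.**

*(a) Continuous $G$-equivariant affine maps $W\to\mathrm{Pol}_D$ are $1$-computable.*

*(b) Linear combinations and $O(n)$-equivariant linear maps $\mathrm{Pol}_D\to\mathrm{Pol}_{D'}$ preserve $d$-computability. Such maps include renaming vector variables, setting them to zero, differentiating one in the direction of another, and integrating some of them over a unit ball or sphere.*

*(c) A polynomial in finitely many $d$-computable maps is $(d+1)$-computable.*

*(d) Let $y=(y_1,\dots,y_a)$ be among the variables, and let $w_1,\dots,w_a$ be vector-valued polynomials in the other variables. If $\varphi$ and all $\langle w_i,y_i\rangle$ are $d$-computable, then $\varphi|_{y=w}$ is $(d+1)$-computable.*

*Proof.* Part (a) is the definition. For (b), run the networks in parallel and absorb the linear map into the last layer.

(c) Let $Q$ be the polynomial, and take $D$ large enough for both its arguments and its value. Choose matrices $R_1,\dots,R_b\in\mathbb R^{p\times p}$ such that a polynomial of degree at most $D$ on $\mathbb R^{p\times p}$ is determined by its values at them. Define
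$$\iota:\mathrm{Pol}_D\to\mathcal C(X_p)^b,\qquad(\iota\varphi)_j(F)=\varphi(FR_j).$$
This map is $O(n)$-equivariant. It is injective because every element of $V^p$ has the form $FR$. Orthogonal projection in $L^2$ onto its finite-dimensional image gives a continuous equivariant left inverse $\kappa$. We have
$$Q(\varphi_1,\dots,\varphi_r)=\kappa\big(Q(\iota\varphi_1,\dots,\iota\varphi_r)\big),$$
where on the right $Q$ acts point-wise in each channel.

On a compact set of inputs, the arguments of $Q$ are bounded. Approximate $Q$ on a slightly larger box by a network with one hidden layer. Its inner affine map and $\iota$ are absorbed into layer $d$. Its outer affine map and $\kappa$ form layer $d+1$.

(d) Let $B$ be the unit ball of $V^a$, and let $L$ bound the degree of $\varphi$ in $y$. On polynomials of degree at most $L$ on $V^a$, define
$$(K\psi)(w)=\int_B\psi(y)\,(1+\langle w,y\rangle)^L\,dy.$$
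This operator is equivariant. If $K\psi=0$, then all moments of $\psi$ up to order $L$ vanish, and so $\int_B\psi^2=0$. Hence $K$ is invertible, and
$$\varphi|_{y=w}=\int_B(K^{-1}\varphi)(y)\Big(1+\sum_i\langle w_i,y_i\rangle\Big)^L dy.$$
Now apply (b) and (c). ∎

In particular, (c) shows that $d$-computable maps are $(d+1)$-computable.

### B.2 Proof of Theorem 3

Let $k$ be as in Theorem 2. We use the variables $e\in V^a$, $x\in V^k$, $y\in V^a$ and $t,t'\in V$. These are $2a+k+2$ vectors, which is at most $p$ by (1).

Suppose that a $d$-computable $\varphi$ depends only on $e$. Its restriction to $X_a$ is then a limit of networks in $\mathcal N_p^d$. So the hypothesis gives
$$\varphi_h(e)=\varphi_{h'}(e'). \tag{5}$$

**Step 1: encoding the input.** Fix $L\in\mathbb N$. Associate with $(h,e)$ the family $f$ that consists of the following polynomials in $y$:

- the moments $\int_{X_a}h_j(F)\langle F,y\rangle^\ell\,dF$, for $1\le j\le c$ and $0\le\ell\le L$;
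- the linear forms $\langle e_i,y_1\rangle$, for $1\le i\le a$;
- finitely many $G$-invariant polynomials whose stabilizer is $G^{(a)}$.

All of these are $1$-computable, the last two kinds as biases. Let $f'$ be the corresponding family for $(h',e')$. We show that $f'\circ g=f$ for some $g\in O(n)$. Terms are now regarded as formal expressions, which can be evaluated for either family.

**Step 2: computing traces.** Represent a vector term $w$ by $\langle w,t\rangle$, and a matrix $A$ by $\langle t,At'\rangle$. By Lemma 6(b) and (d), vector terms of level $r$ are $(r+1)$-computable.

Call a matrix *basic* if it has the form $H^\alpha_{ij}(w_1,\dots,w_a)$ or $w_1w_2^\top$, with vector terms of level at most $n+1$. Basic matrices are $(n+3)$-computable. For the uniform probability measure on the sphere,
$$\langle t,AA't'\rangle=n\int\langle t,Ay_1\rangle\langle y_1,A't'\rangle\,dy_1,\qquad\operatorname{tr}A=n\int\langle t,At\rangle\,dt.$$
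So a matrix product costs one layer, and a trace costs none.

Let $\psi_1,\dots,\psi_r$ be traces of words of length at most $2n^2$ in basic matrices. Multiplying along binary trees shows that
$$\int_{|x|\le1}\psi_1\cdots\psi_r\,dx \tag{6}$$
is $d_0$-computable, where
$$d_0=n+4+\lceil\log_2(2n^2)\rceil\le n+2\lfloor\log_2n\rfloor+7\le2n-1.$$
The last inequality follows from (1). By (5), every integral (6) takes the same value for $f$ and for $f'$. Likewise $f_\alpha(0)=f'_\alpha(0)$ for all $\alpha$.

**Step 3: matching generic tuples.** For basic $A$, the pairs $(A_f,A_{f'})$ are polynomial maps of bounded degree. Choose a finite set $\mathcal A$ of basic matrices, closed under transposition, whose pairs span all of them. Let $\Psi_f(x)$ be the list of traces of all words of length at most $2n^2$ in $\mathcal A$.

For $x$ uniform in the unit ball, the bounded random vectors $\Psi_f(x)$ and $\Psi_{f'}(x)$ have equal moments. Hence they have the same law. By Lemma 1(b), the generic tuples of each family form an open set of full measure. The images of these two sets are $\sigma$-compact and have probability one for the common law, so they intersect. We obtain a tuple $x$ generic for $f$ and a tuple $x'$ generic for $f'$ with
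$$\Psi_f(x)=\Psi_{f'}(x').$$

**Step 4: constructing the orthogonal map.** The algebra generated by the pairs $(A_f(x),A_{f'}(x'))$, for $A\in\mathcal A$, has dimension at most $2n^2$. It is therefore spanned by words of length at most $2n^2$, and so the traces of all words agree. By the trace criterion and linearity, there is $g\in O(n)$ with
$$gA_f(x)g^{-1}=A_{f'}(x')\qquad\text{for every basic }A.$$

Apply this to the matrices $w_1w_2^\top$. It gives $gw_f(x)=\pm w_{f'}(x')$ for all vector terms of level at most $n+1$, with a common sign. Replacing $g$ by $-g$ if necessary, we make the sign positive. In particular $gx=x'$, so $x$ is generic for $f'\circ g$.

Every vector in $U_f(x)$ is the value of a term of level $n$. Hence $f$ and $f'\circ g$ have equal gradients and equal Hessians on $U_f(x)^a$. They agree at $0$, so they also have equal values there. Theorem 2 now gives $f'\circ g=f$.

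**Step 5: removing the cutoff.** By the definition of the two families, $g\in G^{(a)}$ and $ge=e'$. Moreover, $gh$ and $h'$ have equal moments up to order $L$.

As $L$ increases, the sets of such $g$ form a decreasing sequence of non-empty compact sets. Let $\gamma$ lie in their intersection. Polynomials are dense in $\mathcal C(X_a)$, so $\gamma h=h'$. ∎

## Appendix C: Necessary Conditions

*Proof of Proposition 1.* Biases are $G$-invariant functions of at most $p$ vectors, so they are $G^{(2p)}$-invariant. Between single channels, the linear part of a layer has the form $(\Lambda\varphi)(F)=\int\varphi\,d\mu_F$. Here the $\mu_F$ are finite signed measures with $\mu_{gF}=g_*\mu_F$ for all $g\in G$.

Let $\gamma\in G^{(2p)}$ and fix $F$. Choose $g\in G$ with $gF=\gamma F$, and put $\beta=g^{-1}\gamma$. Applying Definition 1 to pairs of frames $(F,F')$ shows that $\beta$ preserves every orbit of the stabilizer $G_F$. Since $\beta$ is an isometry, it also preserves the normalized volume on each orbit.

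The $G_F$-invariant measure $\mu_F$ is a signed mixture of these volumes, so $\beta_*\mu_F=\mu_F$. Hence
$$\gamma_*\mu_F=g_*\mu_F=\mu_{\gamma F}.$$
Every layer is thus $G^{(2p)}$-equivariant, and so is every limit of networks. ∎

*Proof of Proposition 2.* Restrict attention to linear inputs $h_j=\langle Y_j,\cdot\rangle$, with $Y\in\mathbb R^{n\times c}$. At a point $\xi$ of a hidden domain, a channel of the first layer has the form $\langle A_\xi,Y\rangle+b$. By equivariance, the stabilizer of $\xi$ fixes every column of $A_\xi$.

Every continuous invariant function of $Y$ extends to an element of $\mathcal C_G$, by projecting each input channel onto the linear functions. So a universal architecture must approximate all such functions.

1. Suppose that no $H\in\mathcal H$ fixes a non-zero vector. Then all $A_\xi$ vanish, and every network is constant in $Y$, which contradicts universality. So some $H$ lies in a conjugate of $O(n-1)$, and $\dim G/H\ge n-1$.

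2. Set all but $n$ channels to zero, so that $Y$ is square. Suppose that every $H\in\mathcal H$ is non-trivial. Then the columns of each $A_\xi$ lie in a proper subspace, so $\det A_\xi=0$. The differential operator $\det(\partial_Y)$ therefore annihilates $\sigma(\langle A_\xi,Y\rangle+b)$ in the sense of distributions.

   Each output entry of a network with one hidden layer is a constant plus finitely many integrals of such functions. So it is annihilated by $\det(\partial_Y)$, and the same holds for locally uniform limits. The invariant $(\det Y)^2$ is not annihilated, because $\det(\partial_Y)^2(\det Y)^2$ is a positive constant. Hence it cannot be approximated. ∎
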